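# Ridgeless FALKON: Nyström Centers That Precondition Themselves

Claude

*Autonomous unpublished manuscript*

**Abstract.** FALKON uses one set of $M$ points twice: as the centers of a kernel expansion, and as a quadrature rule that preconditions the fit. Its guarantees require a lower bound on the ridge parameter $\lambda$. We ask whether the ridge is really needed. With independent uniform centers it is: at $\lambda=0$ the condition number is at least of order $M^2$, already for a Matérn kernel on an interval. With well chosen centers it is not. Under a growth condition on the leverage scores, there are centers, as few as the effective dimension up to a constant, for which the condition number is bounded *uniformly over all $\lambda\ge0$*. A simple thinning of leverage score sampling achieves this up to logarithms. Equivalently, the Lagrange functions of the centers form a Riesz basis, a property previously derived from the geometry of Sobolev kernels. The proof rests on a selection theorem of Kadison–Singer type, which gives one set that is sampling for one family of vectors and interpolating for another.

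## 1 Introduction

Nyström methods fit a kernel expansion with $M$ centers to $n\gg M$ examples. The FALKON algorithm of Rudi, Carratino and Rosasco [1] solves the resulting linear system in a logarithmic number of passes, using a preconditioner built from the centers alone. The analysis in [1], like its refinement in [2], requires $M$ to exceed the effective dimension at the chosen ridge parameter $\lambda$. For a given $M$, this is a lower bound on $\lambda$.

Statistically, such a bound looks unnecessary, since the number of centers already acts as a regularizer [3]. Small values of $\lambda$ are also common in practice: the Gaussian kernel runs tabulated in [1] have $\lambda M\le10^{-2}$. Computationally, however, Díaz et al. [4] observe that FALKON slows down at very small $\lambda$, and they replace its preconditioner by a sketch of the whole dataset. This raises the question studied here. *Can the centers precondition their own least squares problem with no help from the ridge?*

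We show that the answer depends on how they are chosen. Independent sampling fails because it produces nearly redundant centers. Under a condition on leverage scores alone, this redundancy can be removed while the quadrature property is kept. FALKON, with no other change, is then well conditioned for every $\lambda\ge0$ and retains its learning rates. As far as we know, this is the first bound for this preconditioner that is uniform in $\lambda$ and $M$ and makes no use of the geometry of the input space.

Sect. 2 recalls FALKON and explains the role of the ridge. Sect. 3 describes the selection rule. Sect. 4 states the guarantees, and Sect. 5 gives examples and lower bounds. All proofs are in the appendices.

## 2 Regularization and Conditioning in Nyström Methods

Let $K$ be a positive definite kernel with $0<K(x,x)\le\kappa^2$ and reproducing kernel Hilbert space $\mathcal H$. Given data $(x_i,y_i)_{i=1}^n$, choose a set $S\subseteq\{1,\dots,n\}$ of $M$ centers with weights $w_j>0$. Write $K_x=K(x,\cdot)$ and

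$$\mathcal H_S=\operatorname{span}\{K_{x_j}:j\in S\},\qquad \|f\|_n^2=\frac1n\sum_{i=1}^nf(x_i)^2,\qquad\|f\|_w^2=\sum_{j\in S}w_jf(x_j)^2 .$$

The kernel matrices of the data and the centers are $K_{nn},K_{nM},K_{MM}$.

**FALKON.** The Nyström estimator $\widetilde f_\lambda$ minimizes $\|f-y\|_n^2+\lambda\|f\|_{\mathcal H}^2$ over $\mathcal H_S$. Its coefficients solve a system with matrix $H=K_{nM}^\top K_{nM}+\lambda nK_{MM}$. FALKON returns the function $\widehat f_{\lambda,t}$ obtained after $t$ conjugate gradient steps, started at zero, on the preconditioned matrix

$$W_\lambda=B^\top HB,\qquad (BB^\top)^{-1}=n\big(K_{MM}\operatorname{diag}(w)K_{MM}+\lambda K_{MM}\big).$$

This is Def. 3 of [1] with $D_{jj}^2=Mw_j$. The basic version has $w_j=1/M$.

*Computations.* The cost is $O(nMt+M^3)$. Relative accuracy $\epsilon$ takes $t=O(\sqrt{\operatorname{cond}(W_\lambda)}\log\frac1\epsilon)$ steps. The extreme eigenvalues of $W_\lambda$ are the extreme values of

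$$\frac{\|f\|_n^2+\lambda\|f\|_{\mathcal H}^2}{\|f\|_w^2+\lambda\|f\|_{\mathcal H}^2},\qquad f\in\mathcal H_S\setminus\{0\}. \tag{1}$$

*Statistics.* When the centers are sampled independently and $M$ exceeds the effective dimension by a logarithm, concentration bounds (1) on all of $\mathcal H$, and optimal rates follow [1, 2].

**Removing the ridge.** At $\lambda=0$ no such bound holds on all of $\mathcal H$, since a function can vanish at every center. One must use the fact that $f\in\mathcal H_S$. Let $\chi_j\in\mathcal H_S$ be the Lagrange functions, defined by $\chi_j(x_k)=\delta_{jk}$ for $j,k\in S$. By (1), $W_0$ has the spectrum of the Gram matrix of the functions $\chi_j/\sqrt{w_j}$ in $\|\cdot\|_n$. So the question is whether they form a Riesz basis with good constants. This is known for certain Sobolev kernels on compact manifolds with quasi-uniform centers [5]. For a general kernel there is no obvious substitute for quasi-uniformity.

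## 3 Thinned Centers

**Preliminaries: two scales.** For $\mu>0$ let $A_\mu=K_{nn}(K_{nn}+\mu nI)^{-1}$, and set

$$l_i(\mu)=(A_\mu)_{ii},\qquad s_i(\mu)=(A_\mu^2)_{ii},\qquad\widehat{\mathcal N}(\mu)=\sum_il_i(\mu).$$

The $l_i$ are the ridge leverage scores. We use a coarse scale $\tau$, at which the centers should represent the data, and a fine scale $\eta\le\tau/2$, at which they should be nearly orthogonal. Neither scale is tied to $\lambda$.

**Definition 1.** The scales $(\tau,\eta)$ have *gap* $L$ if $s_i(\eta)\ge L\,l_i(\tau)$ for all $i$. We write $\Lambda=\tau/\eta$.

Informally, around every point there are $L$ times more degrees of freedom at scale $\eta$ than at scale $\tau$.

**The selection rule.** We sample by leverage scores at the coarse scale, and reject candidates that correlate with earlier centers at the fine scale.

> **Algorithm 1.** *Input:* points $x_1,\dots,x_n$, scales $\tau,\eta$, and $\ell\ge1$.
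>
> 1. Set $G_{ij}=(A_\eta^2)_{ij}/\sqrt{s_i(\eta)s_j(\eta)}$, $\ m=\lceil16\ell\,\widehat{\mathcal N}(\tau)\rceil$ and $S=\emptyset$.
> 2. Repeat $m$ times: draw $i$ with probability $l_i(\tau)/\widehat{\mathcal N}(\tau)$, and add it to $S$ if $\sum_{j\in S}G_{ij}^2\le\frac1{96\ell}$.
> 3. Return $S$ with weights $w_j=\widehat{\mathcal N}(\tau)/(mn\,l_j(\tau))$.

*Computations.* The cost is cubic in the number of points, up to logarithms. In Sect. 4.2 the algorithm is run only on a pilot sample, whose size is the effective dimension up to logarithms.

## 4 Theoretical Analysis

We first treat arbitrary kernels and fixed data. We then show that, for random data, a regularity assumption makes $\Lambda$ constant or polylogarithmic, and we derive learning rates.

### 4.1 Main result

**Theorem 1.** *There are absolute constants $L_0,c$ with the following property. Suppose $\widehat{\mathcal N}(\tau)\ge1$ and $(\tau,\eta)$ have gap $L_0$. Then there is a set of $M\le c\,\widehat{\mathcal N}(\tau)$ centers such that $K_{MM}$ is invertible and, with weights $w_j=1/(L_0n\,l_j(\tau))$,*

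$$\sup_{\lambda\ge0}\operatorname{cond}(W_\lambda)\le c\Lambda^3,\qquad\|K_{nn}-K_{nM}K_{MM}^{-1}K_{nM}^\top\|\le c\,\tau n .$$

The second inequality is the usual accuracy of leverage score sampling at scale $\tau$, so good conditioning costs only a constant in approximation. No logarithm appears in the statement. The proof gives existence only, and the next result is its efficient counterpart.

**Theorem 2.** *Let $\delta\in(0,1)$ and $\ell\ge\log(4n/\delta)$. Suppose $\widehat{\mathcal N}(\tau)\ge1$ and $(\tau,\eta)$ have gap $7000\ell^2$. With probability at least $1-\delta$, Algorithm 1 returns $M\le17\ell\,\widehat{\mathcal N}(\tau)$ centers such that $K_{MM}$ is invertible and*

$$\sup_{\lambda\ge0}\operatorname{cond}(W_\lambda)\le144\Lambda^3,\qquad\|K_{nn}-K_{nM}K_{MM}^{-1}K_{nM}^\top\|\le4\tau n .$$

### 4.2 Random design and fast learning rates

Now let the data be i.i.d. from $\rho$, with $\mathcal H$ separable. Let $C=\mathbb E\,K_x\otimes K_x$ and let $\|\cdot\|_\rho$ be the norm of $L^2(\rho_X)$. Define

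$$\mathcal N_x(\mu)=\langle K_x,(C+\mu I)^{-1}K_x\rangle_{\mathcal H}=\sup_{f\ne0}\frac{f(x)^2}{\|f\|_\rho^2+\mu\|f\|_{\mathcal H}^2}. \tag{2}$$

Its mean over $x$ is the effective dimension $\mathcal N(\mu)$, and its supremum is $\mathcal N_\infty(\mu)$. We use a two-sided, pointwise form of the capacity condition.

**Assumption 1.** There are $Q\ge1$ and $0<a\le b<1$ such that, for all $x,x'$ and all $0<\mu\le\mu'\le\|C\|$,

$$Q^{-1}(\mu'/\mu)^a\le\mathcal N_x(\mu)/\mathcal N_{x'}(\mu')\le Q(\mu'/\mu)^b .$$

**Theorem 3.** *Under Assumption 1 there are $c,\tau_0>0$, depending only on $K$ and $\rho_X$, with the following property. Let $\tau\le\tau_0$, $\delta\in(0,1)$ and $\ell=\log(8n/\delta)$. Take either (i) $L=L_0$ or (ii) $L=7000\ell^2$, and set*

$$\Lambda=(6Q)^{\frac1{1-b}}(6QL)^{\frac1a},\qquad n_0=\Big\lceil c\Lambda^2\mathcal N(\tau)\log\frac{\kappa^2\Lambda}{\tau\delta}\Big\rceil .$$

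*Suppose $n\ge n_0$. Select centers from the first $n_0$ inputs with $\eta=\tau/\Lambda$, by Thm. 1 in case (i) and by Algorithm 1 in case (ii). With probability at least $1-\delta$ the selection succeeds, $M\le c\mathcal N(\tau)$ in case (i), $M\le c\ell\mathcal N(\tau)$ in case (ii), and*

$$\frac1{c\Lambda^2M}\sum_{j\in S}f(x_j)^2\le\|f\|_*^2\le\frac{c\Lambda}M\sum_{j\in S}f(x_j)^2,\qquad\|f\|_{\mathcal H}^2\le\frac{c\Lambda^2}\tau\|f\|_*^2 \tag{3}$$

*for all $f\in\mathcal H_S$ and $*\in\{n,\rho\}$. In particular, basic FALKON satisfies $\sup_{\lambda\ge0}\operatorname{cond}(W_\lambda)\le c^2\Lambda^3$. This is $O(1)$ in case (i) and $O(\ell^{6/a})$ in case (ii).*

In case (i), the first part of (3) says that the functions $\sqrt M\chi_j$ form a Riesz basis of $\mathcal H_S$ in $L^2(\rho_X)$, with constants independent of $M$. The second part is a Bernstein inequality.

| Centers | Number | Range of $\lambda$ | $\operatorname{cond}(W_\lambda)$ |
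|---|---|---|---|
| Independent [1, 2] | $\mathcal N(\tau)\log n$ | $\lambda\ge\tau$ | $O(1)$ |
| Independent uniform (Thm. 5) | $M$ | $\lambda=0$ | can be $\Omega(M^2)$ |
| **Thinned** (Thm. 3(ii)) | $\mathcal N(\tau)\log n$ | $\lambda\ge0$ | $\operatorname{polylog}n$ |
| **Existence** (Thm. 3(i)) | $\mathcal N(\tau)$ | $\lambda\ge0$ | $O(1)$ |

*Table 1: FALKON's preconditioner under Assumption 1. Constants are omitted.*

We turn to the excess risk $\mathcal R$.

**Theorem 4.** *In the setting of Thm. 3, suppose that $\operatorname{Var}(y\mid x)\le\sigma^2$ and $\mathbb E[y\mid x]=f_{\mathcal H}(x)$, where $f_{\mathcal H}=C^{r-1/2}g$ with $g\in\mathcal H$ and $r\in[\frac12,1]$. On the event of Thm. 3, for every $\lambda\ge0$ and $t\in\mathbb N$, basic FALKON satisfies*

$$\mathbb E_y\,\mathcal R(\widehat f_{\lambda,t})\le c'\Big(\tau^{2r}+\lambda^{2r}+\frac Mn+e^{-t/(c\Lambda^{3/2})}\Big).$$

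*The expectation is over the labels, and $c'$ depends only on $K,\rho_X,\sigma,\|g\|_{\mathcal H}$.*

Suppose $\mathcal N(\mu)=O(\mu^{-\gamma})$ with $\gamma\le1$, and take $\tau=n^{-1/(2r+\gamma)}$. In case (i), $O(\log n)$ iterations give the rate $n^{-2r/(2r+\gamma)}$ of Thm. 5 in [1], for *every* $\lambda\in[0,\tau]$. In case (ii), the rate has one extra logarithm. The whole procedure, selection included, then takes $\widetilde O(n\mathcal N(\tau))\le\widetilde O(n\sqrt n)$ time and $\widetilde O(n)$ memory.

## 5 Examples and Limits

**Kernels covered.** By (2), Assumption 1 is preserved when $\|\cdot\|_{\mathcal H}$ is replaced by an equivalent norm, or when $\rho_X$ is multiplied by a density bounded above and below.

*Sobolev spaces.* Let $\mathcal H$ be equivalent to $H^s$, $s>d/2$, on a bounded Lipschitz domain in $\mathbb R^d$ with the uniform distribution. Then $\mathcal N_x(\mu)\asymp\mu^{-d/2s}$. The upper bound is the Gagliardo–Nirenberg inequality, and the lower bound follows by testing (2) on a bump of width $\mu^{1/2s}$.

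*Invariant kernels.* On a compact homogeneous space with its invariant measure, an invariant kernel has $\mathcal N_x=\mathcal N$. The assumption then concerns only the eigenvalues. It holds when they are of order $k^{-\alpha}\log^\beta(k+1)$ with $\alpha>1$. This includes periodic spaces of dominating mixed smoothness, where quasi-uniformity does not ensure the optimal approximation rate.

**Independent centers fail.** This already happens in a basic case satisfying Assumption 1.

**Theorem 5.** *Let $\rho_X$ be uniform on $[0,1]$, let $\mathcal H$ be equivalent to $H^2(0,1)$, and sample the centers uniformly from the data. For every $\delta>0$ there is $c>0$ such that, if $M\ge1/c$ and $n\ge M/c$, the following holds with probability at least $1-\delta$. Equal weights give $\operatorname{cond}(W_0)\ge cM^2$, and every choice of positive weights gives $\operatorname{cond}(W_0)\ge cM$.*

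**The dependence on $\Lambda$ cannot be removed.** The next matrix is twice the Gaussian kernel matrix of a suitable regular simplex.

**Theorem 6.** *Let $K_{nn}=I+\mathbf 1\mathbf 1^\top$. Every choice of $2\le M\le n/2$ centers and positive weights has $\operatorname{cond}(W_0)\ge2n/(9M)$. Moreover, if $L\ge1$ and $8L/n\le\tau\le1$, then $\widehat{\mathcal N}(\tau)\le2/\tau$ and gap $L$ holds with $\Lambda=\sqrt{8L\tau n}$.*

Here a single center has approximation error at least $n/2$. Hence the exponent $3$ in Thm. 1 cannot be lowered below $2$. We do not know the best exponent.

Our constants are large, the analysis assumes exact arithmetic, and we report no experiments. The Gaussian kernel on a bounded domain in fixed dimension does not satisfy Assumption 1, so only Thms. 1 and 2 apply to it.

---

# Supplementary Materials

Appendix A introduces two families of vectors. Appendix B reduces conditioning to one property of each family. Appendix C constructs sets with both properties. Appendix D proves the theorems, and Appendix E discusses earlier work.

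## A Definitions and Notation

Let $\widehat C=\frac1n\sum_iK_{x_i}\otimes K_{x_i}$, $\ \pi_i=l_i(\tau)$ and $N=\sum_i\pi_i$. Define

$$u_i=\frac{(\widehat C+\tau I)^{-1/2}K_{x_i}}{\sqrt{n\,l_i(\tau)}},\qquad v_i=\frac{\widehat C^{1/2}(\widehat C+\eta I)^{-1}K_{x_i}}{\sqrt{n\,s_i(\eta)}} .$$

For any function $\varphi$, the matrix with entries $\frac1n\langle K_{x_i},\varphi(\widehat C)K_{x_j}\rangle$ equals $\frac{K_{nn}}n\varphi(\frac{K_{nn}}n)$. So $u_i$ and $v_i$ are unit vectors, and $\langle v_i,v_j\rangle=G_{ij}$. They lie in a space of dimension at most $n$, and we write $uu^\top$ for $u\otimes u$.

We have $\sum_is_i(\eta)v_iv_i^\top=\widehat C^2(\widehat C+\eta I)^{-2}\preceq I$. Hence gap $L$ implies

$$\Sigma:=\sum_i\pi_iu_iu_i^\top\preceq I,\qquad\sum_i\pi_iv_iv_i^\top\preceq\frac1LI, \tag{4}$$

where $\Sigma=\widehat C(\widehat C+\tau I)^{-1}$. Let $G_S$ denote the principal submatrix of $G$ indexed by $S$.

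**Definition 2.** For $R>0$ and $0<\alpha\le1\le\beta$, a set $S$ is *$(R,\alpha,\beta)$-balanced* if

$$\alpha I\preceq\frac1R\sum_{j\in S}u_ju_j^\top+(I-\Sigma)\preceq\beta I\qquad\text{and}\qquad G_S\succeq\tfrac12I .$$

The first condition says that $S$ is sampling for the $u_i$. The second says that it is interpolating for the $v_i$.

## B Analytic Results

**Lemma 1.** *Suppose $(\tau,\eta)$ have gap $L$ and $S$ is $(R,\alpha,\beta)$-balanced with $R\le L$. Let $w_j=1/(Rn\pi_j)$. Then $K_{MM}$ is invertible, and for all $f\in\mathcal H$,*

$$\alpha\big(\|f\|_n^2+\tau\|f\|_{\mathcal H}^2\big)\le\|f\|_w^2+\tau\|f\|_{\mathcal H}^2\le\beta\big(\|f\|_n^2+\tau\|f\|_{\mathcal H}^2\big). \tag{5}$$

*For all $f\in\mathcal H_S$,*

$$\frac{\|f\|_w^2}{4\beta^2\Lambda^2}\le\|f\|_n^2\le\frac\Lambda\alpha\|f\|_w^2,\qquad\|f\|_{\mathcal H}^2\le\frac{3\beta\Lambda^2}\tau\|f\|_n^2 . \tag{6}$$

*Consequently $\operatorname{cond}(W_\lambda)\le4\beta^2\Lambda^3/\alpha$ for all $\lambda\ge0$, and $\|K_{nn}-K_{nM}K_{MM}^{-1}K_{nM}^\top\|\le\tau n/\alpha$.*

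*Proof.* Evaluating the first condition of Def. 2 at the vector $(\widehat C+\tau I)^{1/2}f$ gives (5).

Let $f=\sum_{j\in S}c_jK_{x_j}$ and $E^2=\sum_jc_j^2/w_j$. The second condition of Def. 2, together with $ns_j(\eta)\ge Ln\pi_j\ge1/w_j$, gives

$$\|\widehat C^{1/2}(\widehat C+\eta I)^{-1}f\|_{\mathcal H}^2=\Big\|\sum_jc_j\sqrt{ns_j(\eta)}\,v_j\Big\|^2\ge\frac{E^2}2 .$$

The left side is at most $\|f\|_{\mathcal H}^2/(4\eta)$, and also at most $\|f\|_n^2/\eta^2$. The first of these bounds shows that $K_{MM}$ is invertible.

By the reproducing property, $\|f\|_{\mathcal H}^2=\sum_jc_jf(x_j)\le E\|f\|_w$. Inserting each bound on $E$ yields

$$\|f\|_{\mathcal H}^2\le\frac{\|f\|_w^2}{2\eta},\qquad\|f\|_{\mathcal H}^2\le\frac{\sqrt2}\eta\|f\|_n\|f\|_w . \tag{7}$$

Recall that $\Lambda\ge2$. By (5) and the first bound in (7),

$$\alpha\|f\|_n^2\le(1+\Lambda/2)\|f\|_w^2\le\Lambda\|f\|_w^2 .$$

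By (5) and the second bound, $\|f\|_w^2\le\beta\|f\|_n^2+\sqrt2\beta\Lambda\|f\|_n\|f\|_w$. Therefore

$$\|f\|_w\le(\sqrt\beta+\sqrt2\beta\Lambda)\|f\|_n\le2\beta\Lambda\|f\|_n .$$

Substituting this in (7) completes (6).

The interval $[(2\beta\Lambda)^{-2},\Lambda/\alpha]$ contains $1$, so it contains the quotient (1) for every $\lambda\ge0$. Finally, the norm of the Nyström error equals $n\sup\|f\|_n^2/\|f\|_{\mathcal H}^2$ over $f\perp\mathcal H_S$. Such functions have $\|f\|_w=0$, so (5) bounds the supremum by $\tau/\alpha$. ∎

## C Selection and Probabilistic Estimates

The results of this appendix hold for any unit vectors $u_i,v_i$ and weights $\pi_i>0$ that satisfy (4) with $N\ge1$. No relation between the two families is needed.

### C.1 Selection with absolute constants

We use the following theorem of Kyng, Luh and Song [7].

**Proposition 1.** *Let $\xi_i$ be independent real random variables with finite support, let $z_i$ be vectors, and put $\nu^2=\|\sum_i\operatorname{Var}(\xi_i)(z_iz_i^\top)^2\|$. Some outcome satisfies $\|\sum_i(\xi_i-\mathbb E\xi_i)z_iz_i^\top\|\le4\nu$.*

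We also need a variant of the main theorem of [6] with a matrix-valued shift. It follows from the same barrier argument.

**Proposition 2.** *Let $Z_1,\dots,Z_k$ be independent random vectors with finite support, and put $\Gamma_i=\mathbb EZ_iZ_i^\top$. Let $T\succ0$ and $\phi\in(0,1)$ satisfy $\operatorname{Tr}(T^{-1}\Gamma_i)\le\phi$ for all $i$. Then some outcome satisfies*

$$\sum_iZ_iZ_i^\top\preceq T+\frac1{1-\phi}\sum_i\Gamma_i .$$

*Proof.* Let $\Delta=1/(1-\phi)$. After a congruence, which preserves the traces, we may assume $T+\Delta\sum_i\Gamma_i=I$. Let $P(x,z)=\det(xI+\sum_iz_i\Gamma_i)$. A point is *above the roots* of a polynomial $q$ if $q$ is positive there and at all coordinatewise larger points. Write $\Phi_q^i=\partial_{z_i}q/q$. Sects. 3–5 of [6] prove the following.

(a) For some outcome, $\|\sum_iZ_iZ_i^\top\|$ is at most the largest root of $x\mapsto\prod_i(1-\partial_{z_i})P(x,z)|_{z=0}$.

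(b) $P$ is real stable, and each operator $1-\partial_{z_j}$ preserves real stability.

(c) Let $q$ be real stable, let $\omega$ be above its roots, and suppose $\Phi_q^j(\omega)\le1-1/\Delta$. Let $\omega'$ be $\omega$ with $z_j$ increased by $\Delta$. Then $\omega'$ is above the roots of $q'=(1-\partial_{z_j})q$, and $\Phi_{q'}^i(\omega')\le\Phi_q^i(\omega)$ for all $i$.

At the point $(1,-\Delta,\dots,-\Delta)$ the matrix defining $P$ equals $T$. So this point is above the roots of $P$, and there $\Phi_P^i=\operatorname{Tr}(T^{-1}\Gamma_i)\le1-1/\Delta$. Applying (c) for $j=1,\dots,k$ shows that $(1,0,\dots,0)$ is above the roots of $\prod_i(1-\partial_{z_i})P$. The root in (a) is therefore less than $1$. ∎

The next lemma is the central step.

**Lemma 2 (simultaneous sampling and interpolation).** *Let $p=1/4616$ and $L_0=4p^{-4}$. If (4) holds with $L=L_0$, there is a nonempty $(L_0,\frac38p^2,\frac54)$-balanced set $S$ with $|S|\le\frac54L_0N$.*

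*Proof. Step 1: reduction to constant oversampling.* By (4), $L\pi_i\le1$. Apply Prop. 1 with $\xi_i\sim\text{Bernoulli}(L\pi_i)$ and

$$z_i=u_i\oplus\frac{\sqrt L}{48}v_i\oplus\frac1{\sqrt N}.$$

Then $\|z_i\|^2\le3L/48^2$. The three diagonal blocks of $\sum_iL\pi_iz_iz_i^\top$ have norms at most $L$, $L/48^2$ and $L$. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks, so this matrix has norm at most $3L$. Hence $\nu^2\le9L^2/48^2$, that is, $4\nu\le L/4$.

Let $\Omega=\{i:\xi_i=1\}$ for the resulting outcome. Reading off the three blocks gives

$$\tfrac34I\preceq F:=\frac1L\sum_{i\in\Omega}u_iu_i^\top+(I-\Sigma)\preceq\tfrac54I,\qquad\|G_\Omega\|\le1+\frac{48^2}4=\frac1{8p},\qquad|\Omega|\le\tfrac54LN .$$

*Step 2: one choice for two constraints.* For $i\in\Omega$ let $\tilde u_i=(LF)^{-1/2}u_i$. Let $\tilde v_i$ be vectors with Gram matrix $I-8pG_\Omega$, which lies between $0$ and $I$. Then

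$$\sum_{i\in\Omega}\tilde u_i\tilde u_i^\top\preceq I,\quad\|\tilde u_i\|^2\le\frac2L,\qquad\sum_{i\in\Omega}\tilde v_i\tilde v_i^\top\preceq I,\quad\|\tilde v_i\|^2=1-8p .$$

Put each $i\in\Omega$ into $S$ independently with probability $p$. Define $Z_i=\tilde v_i\oplus0$ if $i\in S$, and $Z_i=0\oplus\tilde u_i$ otherwise. Take $T=(1-6p)I\oplus\frac{p^2}2I$. Then

$$\operatorname{Tr}(T^{-1}\Gamma_i)\le p\,\frac{1-8p}{1-6p}+\frac4{Lp^2}\le p(1-2p)+p^2=p-p^2=:\phi .$$

By Prop. 2, some outcome satisfies both

$$\Big\|\sum_{i\in S}\tilde v_i\tilde v_i^\top\Big\|\le1-6p+\frac p{1-\phi}\le1-4p$$

and

$$\Big\|\sum_{i\in\Omega\setminus S}\tilde u_i\tilde u_i^\top\Big\|\le\frac{p^2}2+\frac{1-p}{1-p+p^2}\le1-\frac{p^2}2 .$$

The first inequality says $I-8pG_S\preceq(1-4p)I$, that is, $G_S\succeq\frac12I$. The second says $\frac1L\sum_{\Omega\setminus S}u_iu_i^\top\preceq(1-\frac{p^2}2)F$. Subtracting this from $F$ gives

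$$\tfrac38p^2I\preceq\tfrac{p^2}2F\preceq\frac1L\sum_{i\in S}u_iu_i^\top+(I-\Sigma)\preceq F\preceq\tfrac54I .$$

If $S$ is empty, adding any one index preserves all the claims. ∎

### C.2 Analysis of thinning

We use the adapted matrix Chernoff bound of [8] in the following form.

**Proposition 3.** *Let $X_k$ be a finite adapted sequence of matrices of dimension at most $n$, with $0\preceq X_k\preceq\varrho I$. Put $Y=\sum_kX_k$ and $\bar Y=\sum_k\mathbb E_{k-1}X_k$. For every $\mu>0$,*

$$\mathbb P\big(\|Y\|\ge2\mu,\ \|\bar Y\|\le\mu\big)\le ne^{-\mu/(3\varrho)},\qquad\mathbb P\big(\lambda_{\min}(Y)\le\tfrac\mu2,\ \lambda_{\min}(\bar Y)\ge\mu\big)\le ne^{-\mu/(8\varrho)}.$$

**Lemma 3.** *Suppose (4) holds with $L=7000\ell^2$, where $\ell\ge\log(4n/\delta)$. With probability at least $1-\delta$, the output of Algorithm 1 is $(R,\frac14,3)$-balanced, where $R=m/N\in[16\ell,17\ell]$.*

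*Proof.* Let $\theta=1/(96\ell)$, and note that $2R/L\le\theta/2\le1/32$. Let $i_1,\dots,i_m$ be the candidates and $S_k$ the set after $k$ draws. Since $\theta<1$, no index is accepted twice. Each of the four steps below excludes an event of probability at most $ne^{-\ell}\le\delta/4$.

*Upper bound.* Apply Prop. 3 to $u_{i_k}u_{i_k}^\top$ with $\varrho=1$ and $\mu=R$. This gives $\sum_{j\in S}u_ju_j^\top\preceq2RI$, hence $\beta=3$.

*Rejection removes little in every direction.* Define

$$Y_j=\sum_i\pi_iG_{ij}^2\,u_iu_i^\top .$$

By (4), $\sum_i\pi_iG_{ij}^2\le1/L$ for every $j$. Therefore $\operatorname{Tr}Y_j\le1/L$ and $\mathbb EY_{i_k}\preceq\Sigma/(NL)$. Prop. 3 with $\varrho=1/L$ and $\mu=R/L$ gives $\sum_kY_{i_k}\preceq(2R/L)I$.

Let $J_k$ be the set of indices that would be rejected at draw $k$. Each $i\in J_k$ has $\sum_{j\in S_{k-1}}G_{ij}^2>\theta$. So, for all $k$,

$$\sum_{i\in J_k}\pi_iu_iu_i^\top\preceq\frac1\theta\sum_{j\in S_{k-1}}Y_j\preceq\frac12I . \tag{8}$$

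*Lower bound.* Let $X_k=u_{i_k}u_{i_k}^\top$ if $i_k$ is accepted, and $X_k=0$ otherwise. Append $\lceil R\rceil$ deterministic terms, each equal to $R(I-\Sigma)/\lceil R\rceil$. When (8) holds,

$$\bar Y\succeq R(\Sigma-\tfrac12I)+R(I-\Sigma)=\tfrac R2I .$$

Prop. 3 with $\varrho=1$ and $\mu=R/2$ gives $\sum_{j\in S}u_ju_j^\top+R(I-\Sigma)\succeq\frac R4I$.

*Interpolation.* If $i_k$ is accepted, let $\zeta_k\in\mathbb R^n$ have entries $G_{ji_k}$ for $j\in S_{k-1}$ and zeros elsewhere. Otherwise let $\zeta_k=0$. Then $\|\zeta_k\|^2\le\theta$, and (4) gives

$$\|\mathbb E_{k-1}\zeta_k\zeta_k^\top\|\le\|G_{S_{k-1}}\|/(NL).$$

Apply Prop. 3 to $X_k=\zeta_k\zeta_k^\top\mathbf 1\{\|G_{S_{k-1}}\|\le2\}$, with $\varrho=\theta$ and $\mu=1/32\ge2R/L$. We obtain $\|\sum_kX_k\|\le1/16$.

Write $G_{S_k}=I+U_k+U_k^\top$, where the columns of $U_k$ are the vectors $\zeta$ of the accepted draws, restricted to $S_k$. If the first $k$ indicators equal one, then $\|U_k\|^2=\|\sum_{k'\le k}X_{k'}\|\le1/16$. Thus $\|G_{S_k}-I\|\le1/2$, and the next indicator equals one as well. By induction, $G_S\succeq\frac12I$. ∎

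## D Proof of Main Results

**Proof of Theorems 1 and 2.** Combine Lemma 1 with Lemma 2 and with Lemma 3, respectively. In the second case $R\le17\ell\le L$, the weights $1/(Rn\pi_j)$ are those of Algorithm 1, and $4\beta^2/\alpha=144$. ∎

**Proof of Theorem 3.** Let $\mu_0=\tau/(36\Lambda^2)$. Write $\|\cdot\|_0$ for the empirical norm of the pilot sample. All leverage scores below refer to that sample. The constant $c$ is taken large enough for each bound.

*Concentration.* Lemma 9 of [1] gives an absolute constant $c_0$ such that, if $\mu_0\le\|C\|$ and $k\ge c_0(1+\mathcal N_\infty(\mu_0))\log\frac{32\kappa^2}{\mu_0\delta}$, the covariance $\widehat C_k$ of $k$ i.i.d. inputs satisfies

$$\tfrac12(C+\mu I)\preceq\widehat C_k+\mu I\preceq\tfrac32(C+\mu I) \tag{9}$$

at $\mu=\mu_0$, with probability at least $1-\delta/4$. It then satisfies (9) for all $\mu\ge\mu_0$.

By Assumption 1, $\mathcal N_\infty(\mu_0)\le36Q\Lambda^2\mathcal N(\tau)$, and we can choose $\tau_0\le\|C\|$ with $\mathcal N(\tau_0)\ge2Q$. So we may assume (9) for both $k=n_0$ and $k=n$. It follows that

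$$\tfrac23\mathcal N_{x_i}(\mu)\le n_0l_i(\mu)\le2\mathcal N_{x_i}(\mu)\qquad(\mu\ge\mu_0). \tag{10}$$

In particular, $1\le\widehat{\mathcal N}(\tau)\le2Q\mathcal N(\tau)$.

*The gap.* Let $\Theta=(6Q)^{1/(1-b)}$. For $z\ge0$,

$$\frac z{z+\Theta\eta}-\frac1\Theta\,\frac z{z+\eta}=\frac{(\Theta-1)z^2}{\Theta(z+\Theta\eta)(z+\eta)}\le\frac{z^2}{(z+\eta)^2}.$$

Hence $s_i(\eta)\ge l_i(\Theta\eta)-l_i(\eta)/\Theta$. By (10) and Assumption 1,

$$\frac{l_i(\eta)}\Theta\le3Q\Theta^{b-1}l_i(\Theta\eta)=\frac{l_i(\Theta\eta)}2,\qquad l_i(\Theta\eta)\ge\frac1{3Q}\Big(\frac\tau{\Theta\eta}\Big)^al_i(\tau)=2L\,l_i(\tau).$$

So the pilot has gap $L$. By Lemma 2, or by Lemma 3 with failure probability $\delta/2$, the set $S$ is balanced with $\alpha$ an absolute constant and $\beta\le3$. Moreover $M\le\frac54R\,\widehat{\mathcal N}(\tau)$, which gives the bounds on $M$. Thus (5) and (6) hold with $\|\cdot\|_0$ in place of $\|\cdot\|_n$.

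*From the pilot to the data.* By (9), for $*\in\{n,\rho\}$ and $\mu\ge\mu_0$, the quantities $\|f\|_*^2+\mu\|f\|_{\mathcal H}^2$ and $\|f\|_0^2+\mu\|f\|_{\mathcal H}^2$ agree within a factor $3$. On $\mathcal H_S$, (6) gives $\mu_0\|f\|_{\mathcal H}^2\le\frac14\|f\|_0^2$. Therefore

$$\tfrac16\|f\|_0^2\le\|f\|_*^2\le4\|f\|_0^2,\qquad f\in\mathcal H_S. \tag{11}$$

*Equal weights.* By (10), the weights $w_j=1/(Rn_0l_j(\tau))$ agree within a factor $3Q$, and each is at most $3Q/(2R\mathcal N(\tau))$. So $\sum_jw_j\le4Q^2$.

For a lower bound, apply (5) and (9) to a unit top eigenvector $f$ of $C$:

$$\kappa^2\sum_jw_j\ge\|f\|_w^2\ge\tfrac\alpha2\|C\|-\tau\ge\tfrac\alpha4\|C\|,$$

provided $\tau_0\le\alpha\|C\|/4$. Hence $Mw_j$ is bounded above and below by constants. Now (6) and (11) give (3), and (1) gives the condition number. ∎

**Proof of Theorem 4.** Here $\mathcal R(f)=\|f-f_{\mathcal H}\|_\rho^2$, and $\lesssim$ hides constants of the permitted kind. By Hölder's inequality in the eigenbasis of $C$,

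$$|\langle f_{\mathcal H},f\rangle_{\mathcal H}|\le\|g\|_{\mathcal H}\|f\|_\rho^{2r-1}\|f\|_{\mathcal H}^{2-2r},\qquad f\in\mathcal H. \tag{12}$$

Write $f_{\mathcal H}=f_S+h$ with $f_S\in\mathcal H_S$ and $h\perp\mathcal H_S$. Since $h$ vanishes at the centers, (5) and (9) give $\|h\|_*^2\lesssim\tau\|h\|_{\mathcal H}^2$. Taking $f=h$ in (12) then gives $\|h\|_{\mathcal H}\lesssim\tau^{r-1/2}$. Hence $\|h\|_*\lesssim\tau^r$.

Let $|f|_\lambda^2=\|f\|_n^2+\lambda\|f\|_{\mathcal H}^2$, $\ e=\widetilde f_\lambda-f_S$ and $\varepsilon_i=y_i-f_{\mathcal H}(x_i)$. The normal equations give

$$|e|_\lambda^2=\langle h+\varepsilon,e\rangle_n-\lambda\langle f_{\mathcal H},e\rangle_{\mathcal H}.$$

By (11) and (12), the last term is $\lesssim\lambda^r|e|_\lambda$ in absolute value. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the range of $K_{nM}$. Then

$$|e|_\lambda\lesssim\tau^r+\|\Pi\varepsilon\|_n+\lambda^r .$$

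The centers do not depend on the labels, so $\mathbb E_y\|\Pi\varepsilon\|_n^2\le\sigma^2M/n$.

The standard bound for conjugate gradient [9] gives

$$|\widehat f_{\lambda,t}-\widetilde f_\lambda|_\lambda\le2e^{-2t/\sqrt{\operatorname{cond}(W_\lambda)}}\,|\widetilde f_\lambda|_\lambda .$$

Also $|\widetilde f_\lambda|_\lambda\le\|y\|_n$ and $\mathbb E_y\|y\|_n^2\lesssim1$. Finally,

$$\widehat f_{\lambda,t}-f_{\mathcal H}=(\widehat f_{\lambda,t}-\widetilde f_\lambda)+e-h .$$

The first two terms lie in $\mathcal H_S$, where $\|\cdot\|_\rho\lesssim|\cdot|_\lambda$ by (11). The claim follows. ∎

**Proof of Theorem 5.** The centers are i.i.d. uniform and independent of the other inputs. They cut $[0,1]$ into $M+1$ exchangeable spacings. Fix a large $A=A(\delta)$ and let $q=1/(AM)$.

The smallest spacing $h$ exceeds $A/M^2$ with probability $(1-(M+1)A/M^2)_+^M\le e^{-A}$. It touches the boundary with probability $2/(M+1)$. Any given spacing is below $q$ with probability at most $Mq$. By exchangeability, each neighbor of the smallest spacing is uniformly distributed among the other $M$, so it is below $q$ with probability at most $(M+1)q\le2/A$. Hence, with probability at least $1-\delta/2$, there are centers $z$ and $z'=z+h$ with $h\le A/M^2$ whose two neighboring spacings are at least $q$.

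Let $\chi$ be the Lagrange function of $z'$. Let $\omega$ be a smooth function, equal to one on $[-\frac12,\frac12]$ and supported in $(-1,1)$. For large $M$, the function $\frac{x-z}h\,\omega(\frac{x-z}q)$ agrees with $\chi$ at all centers. Since $\chi$ has the least norm in $\mathcal H$ among such functions,

$$\|\chi''\|_{L^2}\le c_1h^{-1}q^{-1/2}$$

for a constant $c_1\ge1$ depending only on the kernel.

At some point of $(z,z')$ we have $\chi'=1/h$. By Cauchy–Schwarz, $\chi'\ge1/(2h)$ within distance $q/(4c_1^2)$ of that point. Put $c_2=1/(16c_1^2)$. For large $M$ it follows that $\chi\ge c_2q/(2h)\ge c_2M/(2A^2)$ on $[z'+c_2q,\,z'+2c_2q]$.

If $n/M$ is large, the Chernoff bound shows that this interval contains at least $c_2qn/4$ inputs with probability at least $1-\delta/2$. Then $\|\chi\|_n^2\ge c_3M$ for some $c_3>0$, while $\|\chi\|_w^2=w_{z'}$.

Let $f\in\mathcal H_S$ interpolate the constant $1$. Then $\|f\|_n\le\kappa\|1\|_{\mathcal H}$ and $\|f\|_w^2=\sum_jw_j$. Comparing (1) at $\chi$ and at $f$ gives

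$$\operatorname{cond}(W_0)\ge cM\,\frac{\sum_jw_j}{w_{z'}},$$

which proves both claims. ∎

**Proof of Theorem 6.** Every Lagrange function equals $1/(M+1)$ at each data point outside $S$. Their Gram matrix is therefore proportional to

$$\Gamma=I+\frac{n-M}{(M+1)^2}\mathbf 1\mathbf 1^\top .$$

Suppose $c_1\operatorname{diag}(w)\preceq\Gamma\preceq c_2\operatorname{diag}(w)$. Averaging over permutations of $S$ gives the same inequalities with constant $w$. Hence

$$\operatorname{cond}(W_0)\ge\operatorname{cond}(\Gamma)=1+\frac{M(n-M)}{(M+1)^2}\ge\frac{2n}{9M}.$$

The eigenvalues of $K_{nn}$ are $n+1$, once, and $1$. By symmetry, $l_i(\tau)=\widehat{\mathcal N}(\tau)/n\le2/(\tau n)$. For $\eta=\tau/\Lambda$ we have $\eta n=\sqrt{\tau n/(8L)}\ge1$. Thus

$$s_i(\eta)\ge(1+\eta n)^{-2}\ge\frac{2L}{\tau n}\ge L\,l_i(\tau).\qquad∎$$

## E Longer Comparison with Previous Works

**Preconditioners.** The bounds in [1, 2] control (1) on all of $\mathcal H$, which is why they need a lower bound on $\lambda$. KRILL [4] handles arbitrary centers and arbitrarily small $\lambda$ in $O((n+M^2)M\log M)$ operations for fixed accuracy, by sketching all of $K_{nM}$. We do not improve on that running time. Our contribution is that the centers alone suffice, so that at $\lambda=0$ one may take $B$ proportional to $K_{MM}^{-1}$. Truncating the small eigenvalues of $K_{MM}$ also restores conditioning, but it changes the estimator. A block generalization of the FALKON preconditioner is proposed in [10].

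**Stable kernel interpolation.** Stability, Riesz basis and Bernstein estimates for quasi-uniform centers and kernels of Sobolev type appear in [5, 11, 12]. Those results cover every quasi-uniform set and, in part, other $L^p$ norms. Ours concern selected centers and $L^2$, and need no metric, locality or differential operator. The idea in Lemma 1 of bounding coefficients through a spectrally filtered kernel comes from this literature, see [12].

**Subset selection.** Each half of Def. 2 is known separately. Sampling sets of optimal size were derived from [6] in [13, 14], so the approximation bound in Thm. 1 is not new by itself. Large interpolating subsets are given by restricted invertibility [15]. Passing to a complementary Gram matrix to obtain a lower Riesz bound is the Naimark complement argument used in [16], and selection for several systems at once is studied in [17]. Lemma 2 adds a *lower* sampling bound for one family and a *lower* Riesz bound for another on the same set. We have not found this statement in the literature.

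The link between coherence and the conditioning of random subsets goes back to [15, 18], and coherence tests on the kernel itself are used to build dictionaries in [19]. Algorithm 1 instead tests a filtered kernel, and estimate (8) shows that its rejections preserve the quadrature property.
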